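# When Does Feature Contamination Occur? An Exact Criterion and a Phase Transition for ReLU Networks of Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks can learn background features that are independent of the label and then fail when those features shift. We determine exactly which training backgrounds permit this *feature contamination* in maximum-margin ReLU networks of any depth. If some reweighting of the backgrounds has mean zero and covariance at most the identity, then every task has an optimal network that ignores them. Otherwise, there is a task on which every optimal network misclassifies once the background is removed.

For independent examples with backgrounds drawn from $\mathcal N(0,\sigma^2I_d)$, this yields a phase transition. When $\sigma<1$, $O(d)$ examples suffice for out-of-distribution generalization on every fixed task. When $\sigma>1$, there is a task on which optimal networks are 99% accurate in distribution and at most 1% accurate on noise-free inputs, even after exponentially many examples. We find the exact exponent of the required sample size and show that the failure survives distillation from a perfectly robust teacher. We also give a remedy that needs no knowledge of the background subspace.

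## 1 Introduction

A classifier that has seen each object against many backgrounds might be expected to ignore the background. This is among the weakest forms of out-of-distribution (OOD) generalization, since the background offers no predictive shortcut.

Zhang et al. (2024) showed that even this form can fail. In their model, a bias-free two-layer ReLU network trained by SGD accumulates weight on label-independent features, a phenomenon they named *feature contamination*. Their proof uses backgrounds with positive mean, and it bounds the hinge loss after the backgrounds change sign. It leaves three questions open. Does contamination survive centering the data, adding depth and optimizing to completion? Does it cause classification errors? How diverse must the training backgrounds be to prevent it?

Other theory does not settle these questions. Bounds on the number of training environments mostly concern linear models with spurious correlations (Rosenfeld et al., 2021; Chen et al., 2022). The failures of interpolation proved by Nagarajan et al. (2021), Wald et al. (2023) and Sanyal et al. (2024) are also for linear predictors. LaBonte and Muthukumar (2026) analyze a nonlinear network, but with a spuriously correlated feature. On the positive side, Mousavi-Hosseini et al. (2023) and Beneventano et al. (2024) give sufficient conditions for irrelevant weights to shrink. Aaronson et al. (2026) prove OOD guarantees for hypotheses restricted to few features or to a low-dimensional subspace. We ask when margin maximization supplies such a restriction by itself.

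### 1.1 Our Results and Implications

- **An exact criterion.** One semidefinite program, involving only the training backgrounds, decides whether some task forces contamination. The criterion is the same at every depth (Theorem 3.1).
- **A phase transition.** With Gaussian backgrounds, the worst-case sample complexity of OOD generalization jumps from $O(d)$ to exponential at $\sigma=1$. The exponent is $\log\sigma-(1-\sigma^{-2})/2$ per dimension (Theorem 3.2).
- **The amount of diversity needed.** The number of random backgrounds that protects all tasks at once is $\Theta(d)$ below the transition, $\widetilde\Theta(d^2)$ at it, and exponential above it (Theorem 3.3).

The mechanism needs no background mean. A network often needs neurons with a spread of thresholds. It can obtain the spread from its biases, or by giving each neuron a different random projection of the background. After averaging over neurons, the two computations nearly agree in distribution. The second is cheaper when $\sigma>1$, and it stops working when the noise is removed.

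## 2 A Theoretical Model of Background Shift

**Notation.** We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $t_+=\max\{t,0\}$ coordinatewise, and $\tilde z=(1,z)$.

### 2.1 Problem Setup

**Task and data.** An input consists of core features $x\in\mathbb R^p$ and background features $z\in\mathbb R^d$. A *task* is a compactly supported distribution $\pi$ of pairs $(x,y)$ with $y\in\{\pm1\}$. We denote its support by $S$. Our learning rule is rotation equivariant, so the two feature spaces may be any orthogonal subspaces unknown to the learner.

We consider two kinds of training set. In the *crossed design*, each point of $S$ appears with each background in a finite set $Z$. In the *sampled design*, we draw $n$ independent examples from $\pi\times P$, where $P$ is a background distribution.

**Definition 2.1 (Contamination index).** For a distribution $Q$ and a finite set $Z$ in $\mathbb R^d$, let
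$$\lambda(Q)=\lambda_{\max}\big(\mathbb E_Q\,\tilde z\tilde z^\top\big),\qquad \kappa(Z)=\min_{\rho\text{ supported on }Z}\lambda(\rho).$$

The top left entry of $\tilde z\tilde z^\top$ is $1$. Hence $\kappa(Z)\ge1$, with equality exactly when some distribution on $Z$ has mean zero and covariance $\preceq I$. We then call $Z$ *protective*, and *strictly protective* if the covariance can be taken $\prec I$. By the minimax theorem,
$$\kappa(Z)=\max_{M\succeq0,\ \operatorname{tr}M=1}\ \min_{z\in Z}\ \tilde z^\top M\tilde z.\tag{1}$$

### 2.2 Model and Training

**Model.** Fix a depth $L\ge2$ and hidden widths $m_1,\dots,m_{L-1}$. The network is
$$f_\theta(x,z)=g(Wx+Vz+b),\qquad g(v)=W_L\big(\cdots(W_2v_+)_+\cdots\big)_+.$$
As usual in the theory of homogeneous networks, the bias is in the first layer. Put $U=[\,b\ \ V\,]$, so that $b+Vz=U\tilde z$. We call a network *clean* if $V=0$. Its error on the background $z$ is $\operatorname{err}(\theta;z)=\pi\{yf_\theta(x,z)\le0\}$, and $\operatorname{err}(\theta;Q)$ is the average over $z\sim Q$.

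**Training.** A network *fits* a set of examples if $yf_\theta\ge1$ on all of them. A *max-margin network* is a network that fits the training set and minimizes
$$R(\theta)=\|[\,W\ \ U\,]\|\prod_{l\ge2}\|W_l\|.$$
Up to rescaling the layers, this is the same as minimizing the norm of all parameters. We normalize $\|W_l\|=1$ for $l\ge2$. Then $g$ is $1$-Lipschitz and $R^2=\|W\|^2+\|U\|^2$.

This is the standard idealization of the implicit bias of gradient training, and that implicit bias counts $b$ in the norm (Lyu and Li, 2020). Boursier and Flammarion (2023) showed in one dimension that counting biases changes the learned function.

## 3 Main Theoretical Results

**Technical challenges.** To prove that contamination is forced, we must beat every clean deep network. The optimization problem is non-convex, and the available gain vanishes as $\kappa\downarrow1$. Norm estimates that lose a constant factor therefore cannot locate the threshold.

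**Our approach.** We build a task with three scales. The first forces the upper layers of every near-optimal network to be almost rank one. The second forces its first-layer neurons into four clusters. The third forces the effective biases in two of those clusters to have variance at least about one. The cheapest way to supply that variance is then given by (1). Complete proofs are in the appendix.

***1. One semidefinite program decides contamination.***

**Theorem 3.1 (Exact criterion).** *Fix $L\ge2$ and a finite nonempty set $Z$, and use the crossed design.*

*(a) If $\kappa(Z)=1$, then for every task and all widths for which the training set can be fit, some max-margin network is clean. If $Z$ is strictly protective, every max-margin network is clean.*

*(b) If $\kappa(Z)>1$, then for every $\delta>0$ there is a finitely supported task on $\mathbb R^4$, with balanced labels, such that the following holds for all sufficiently large widths. A clean network fits the training set, but every max-margin network satisfies*
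$$\operatorname{err}(\theta;Q)\ \ge\ \frac13\Big(1-\frac{\lambda(Q)}{\kappa(Z)}\Big)-\delta\qquad\text{for every }Q.$$

The blank background $z=0$ has $\lambda=1$, so for small $\delta$ it always produces errors in case (b).

A set $Z$ can fail the criterion in two ways. Its convex hull may miss the origin, as happens for the nonzero nonnegative backgrounds of Zhang et al. (2024). Alternatively, every centered reweighting may have too much variance. The second way is invisible to linear classifiers: if $0\in\operatorname{conv}Z$, averaging the margin constraints shows that their background weights can be deleted.

***2. Zero-mean noise causes a phase transition.*** For $u>0$, put $\mathcal I(u)=\frac12(u-1-\log u)$. Call the widths *adequate* if $m_1\ge C\log n$ and all other hidden widths are at least $2$.

**Theorem 3.2 (Phase transition).** *Use the sampled design with $P=\mathcal N(0,\sigma^2I_d)$. Fix $L\ge2$ and $\delta\in(0,1)$. Each conclusion below holds for all sufficiently large $d$, with probability at least $1-\delta$, simultaneously for all max-margin networks. The positive constants $c,C$ and the constructed tasks do not depend on $d$, $n$ or the widths.*

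*(a) Let $\sigma<1$ and $\tau,\bar R>0$. Take any task, and any widths for which a clean network with $R\le\bar R$ fits $S$. If $n\ge Cd$, the error is at most $\delta$ under every joint test distribution with $(x,y)\in S$ and $\mathbb E\,zz^\top\preceq\tau^2I$.*

*(b) Let $\sigma>1$. There is a balanced task on $\mathbb R^4$ such that, for $Cd\le n\le e^{cd}$ and adequate widths, a clean network fits $S$, and yet*
$$\operatorname{err}(\theta;P)\le\delta,\qquad \operatorname{err}(\theta;0)\ge1-\delta.$$

*(c) Let $\sigma>1$. If $\alpha>\mathcal I(\sigma^{-2})$, statement (a) holds with $n\ge e^{\alpha d}$ in place of $n\ge Cd$. If $0<\alpha<\mathcal I(\sigma^{-2})$, statement (b) holds for $Cd\le n\le e^{\alpha d}$, with $\operatorname{err}(\theta;0)\ge c$ as its last inequality.*

In (a), the test backgrounds may even be correlated with the label. In (b), the failure is a property of networks that already generalize in distribution.

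***3. The required diversity is linear, quadratic or exponential.*** The constants in Theorem 3.2 depend on the task. The next result counts the backgrounds needed to protect all tasks at once.

**Theorem 3.3 (Number of backgrounds).** *Let $Z$ consist of $n$ independent draws from $\mathcal N(0,\sigma^2I_d)$, and fix $\epsilon>0$. For absolute constants $c,C>0$, each entry below holds with probability tending to one as $d\to\infty$.*

| | $Z$ is not protective if | $Z$ is strictly protective if |
|---|---|---|
| $\sigma<1$ | $n\le d$ | $n\ge Cd/(1-\sigma^2)^2$ |
| $\sigma=1$ | $n\le cd^2/\log d$ | $n\ge Cd^2$ |
| $\sigma>1$ | $n\le e^{(\mathcal I(\sigma^{-2})-\epsilon)d}$ | $n\ge e^{(\mathcal I(\sigma^{-2})+\epsilon)d}$ |

For linear classifiers, $(2+\epsilon)d$ backgrounds suffice at every $\sigma$, because their convex hull then contains the origin with high probability (Wendel, 1962).

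**Approximate maximizers.** The proofs of Theorems 3.1(b) and 3.2 also cover every fitting network whose $R$ is within a sufficiently small task-dependent relative error of the minimum. Global minimizers of the logistic loss with weight decay approach the maximum normalized margin as the weight decay vanishes (Wei et al., 2019, Theorem 4.1). The two results therefore apply to those minimizers when the weight decay is small enough.

## 4 Consequences for Practice

**Distillation does not transfer robustness.** Zhang et al. (2024) observed experimentally that students lose much of a teacher's OOD accuracy. We prove a counterpart at every depth.

**Corollary 4.1 (Distillation).** *Consider the task of Theorem 3.2(b). For every sufficiently small $\iota>0$, there is a clean teacher that fits $S$ and has the following property. The conclusions of Theorem 3.2(b), with new constants, hold for every student of the teacher's architecture that minimizes $R$ subject to matching the teacher's output within $\iota$ on the sample.*

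**Large variance contaminates a two-point task.** Away from the threshold, neither an elaborate task nor near-exact optimization is needed.

**Proposition 4.2 (A two-point task).** *Let $\sigma\ge16$, and let $\pi$ be uniform on $(K,-1)$ and $(2K,+1)$, where $K=K(\sigma,L)$ is large. Under the sampling and width conditions of Theorem 3.2(b), the following holds with probability at least $1-\delta$. Every fitting network whose $R$ is at most $\sigma/16$ times the minimum has in-distribution error at most $\delta$. When the background is doubled, it misclassifies at least a $1-\delta$ fraction of the positive examples.*

**A solution.** Zhang et al. (2024) asked how to suppress the background subspace without knowing it. Consider the crossed design with finite $S$. Subtract the mean training input, and divide all inputs by any number whose square exceeds the top eigenvalue of the training covariance. The uniform distribution on the transformed backgrounds then has mean zero and covariance $\prec I$. By Theorem 3.1(a), every max-margin network is clean. Coordinatewise standardization gives no such guarantee, since it does not control the top eigenvalue.

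## 5 Conclusion

**Takeaway 1: Contamination can be optimal.** It occurs at global optima of any depth, with centered backgrounds, and it can reverse almost every prediction.

**Takeaway 2: Diversity has a spectral meaning.** A set of backgrounds protects every task exactly when it admits a centered reweighting whose covariance is at most the identity. The identity is the scale of the constant input that carries the bias.

### 5.1 Limitations and Future Work

Our results concern global and near-global margin maximizers. We do not prove that finite-time SGD reaches them. The hard task near the threshold is a worst-case construction with widely separated scales, and a particular natural task may have a higher threshold. The logarithmic gap at $\sigma=1$ in Theorem 3.3 remains open, as do the criteria for convolutional networks and non-Euclidean margins.

---

# Appendix: Proofs of Theoretical Results

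Appendix A contains two general lemmas, and Appendix B constructs the hard task. Appendices C and D prove the main theorems. Appendix E proves the results of Section 4.

## A Preliminaries

The first lemma shows that a network which nearly attains its Lipschitz bound is nearly shallow everywhere. Replacing a layer by a rank-one matrix is an idea used by Golowich et al. (2018).

**Lemma A.1 (Depth reduction).** *Suppose $g(v_0+ta)-g(v_0)\ge(1-\omega)t$ for some $v_0$, a unit vector $a$, $t>0$ and $\omega\in(0,1)$. Then there is a function $\chi(s)=\chi_+s_+-\chi_-(-s)_+$, with $\chi_\pm\in[0,1]$, such that*
$$|g(v)-\chi(a\cdot v_+)|\le3L\sqrt\omega\,\|v\|\qquad\text{for all }v.$$

*Proof.* Some linear piece of $g$ along the segment has slope at least $1-\omega$. So there are diagonal $0/1$ matrices $\Pi_l$ such that the recursion $p_1=a$, $p_l=W_l\Pi_{l-1}p_{l-1}$ ends in a scalar $p_L\ge1-\omega$. Every map in the recursion is a contraction, so all $p_l$ and $\Pi_lp_l$ have norm in $[1-\omega,1]$. Consequently
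$$\|W_l-p_l(\Pi_{l-1}p_{l-1})^\top\|^2\le1-\|p_l\|^2\le2\omega,\qquad\|p_{l-1}-\Pi_{l-1}p_{l-1}\|^2\le2\omega.$$
Thus $\|W_l-p_lp_{l-1}^\top\|\le3\sqrt\omega$.

Replace each $W_l$ by $p_lp_{l-1}^\top$, one layer at a time. This changes $g(v)$ by at most $3L\sqrt\omega\|v\|$. The new network starts from $a\cdot v_+$, applies the maps
$$s\mapsto p_l\cdot(sp_l)_+=\|(p_l)_+\|^2s_+-\|(-p_l)_+\|^2(-s)_+\qquad(1<l<L),$$
and multiplies by $p_L$. This composition has the stated form. ∎

For $\beta>0$, define the set of good backgrounds
$$G_\beta(\theta)=\{z:\ yf_\theta(x,z)\ge1-\beta\text{ for all }(x,y)\in S\}.$$

**Lemma A.2 (Most backgrounds are good).** *Fix a task, $L$, and $\bar R,\sigma,\beta,\delta>0$. There is a constant $C$, independent of $d$ and the widths, with the following property. Suppose $\mathbb E_P\|z\|^2\le\sigma^2d$ and $n\ge Cd$. With probability at least $1-\delta$, every network with $R\le\bar R$ that fits the sample has $P(G_\beta(\theta))\ge1-\beta$.*

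*Proof.* By Theorem 1 of Golowich et al. (2018), the empirical Rademacher complexity of these networks is at most
$$\frac{\bar R\,(\sqrt{2L\log2}+1)}{n}\Big(\sum_i\|(x_i,\tilde z_i)\|^2\Big)^{1/2}.$$
Consider the ramp loss that equals $1$ below margin $1-\beta/2$ and $0$ above margin $1$. Symmetrization, contraction and Markov's inequality show that, with probability at least $1-\delta$, all the fitting networks satisfy
$$\Pr[yf_\theta<1-\beta/2]\le C'\sqrt{d/n}.$$

By compactness, the same-label balls of radius $\beta/(2\bar R)$ around points of $S$ all have $\pi$-mass at least some $p_0>0$. If $z\notin G_\beta$, the margin is below $1-\beta/2$ on one such ball, since $f_\theta$ is $\bar R$-Lipschitz. Hence $P(G_\beta^c)\le C'\sqrt{d/n}/p_0$. ∎

## B The Hard Task

**Proposition B.1.** *Fix $L\ge2$, $\delta\in(0,1/4]$ and $\Lambda\ge1$. There are a finitely supported balanced task on $\mathbb R^4$, two points of $S$ with opposite labels (the central points), and constants $R_0,K,C$, such that the following holds in every dimension $d$. Write*
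$$X(\theta)=\frac{2(R(\theta)^2-R_0^2)}{K^2},\qquad M_\theta=\frac{2U^\top U}{K^2}.$$

*(a) Let $Z$ be finite. Let $M\succeq0$ satisfy $\operatorname{tr}M\le1$ and $1\le\tilde z^\top M\tilde z\le\Lambda$ on $Z$. If $m_1\ge C\log(2|Z|)$ and the other hidden widths are at least $2$, some network fits $S\times Z$ with $X\le\operatorname{tr}M+\delta$. For $M=\operatorname{diag}(1,0,\dots,0)$, this network is clean.*

*(b) Let $\theta$ have any widths and $X(\theta)\le2$. Suppose it fits $S\times\{z^\circ\}$ for some $z^\circ$ with $\|U\tilde z^\circ\|^2\le\Lambda\|U\|^2$. Then:*

1. *$\operatorname{tr}M_\theta\le X(\theta)+\delta$;*
2. *$\operatorname{err}(\theta;z)\ge\frac13(1-\delta-\tilde z^\top M_\theta\tilde z)$ for every $z$;*
3. *both central points are misclassified on every $z$ with $\tilde z^\top M_\theta\tilde z\le1/100$.*

### B.1 Construction

For a standard normal $\gamma$, let $\psi_s(t)=\mathbb E(t+s\gamma)_+$, $\psi=\psi_1$ and $q(t)=\psi(t)-t_+$. Then $\psi_s$ increases with $s$, $q>0$, and $\int q=1/2$. For any square-integrable $B$ and $t\ne0$, the inequality $(B-|t|)_+\le B^2/(4|t|)$ gives
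$$\big|\mathbb E(t+B)_+-\mathbf 1_{t>0}\,(t+\mathbb EB)\big|\le\frac{\mathbb EB^2}{4|t|}.\tag{2}$$

**Parameters.** Put $\delta'=\delta/10$. Choose a grid $t_j=jh$, $|j|\le J$, with $h\le\delta'$ and $\sum_j2hq(t_j)\ge1-\delta'$. Choose $\eta\in(0,\delta']$ with $8\eta h(2J+1)\le\delta'$. Set $T=\Lambda/\eta$ and $K=2^{L+3}/\eta$.

Next choose
$$H,\quad A,\quad D,\quad 1/\varepsilon,\quad N$$
in this order, each sufficiently large in terms of all earlier parameters. None of the requirements below involves $d$, $Z$, the widths or the network. Constants in $O(\cdot)$ depend only on $L,\delta,\Lambda$. Set $R_0^2=K^2(\varepsilon^{-2}+9A^2)$.

**Points.** For $\xi=(\xi_0,\xi_1,\xi_2)$, define
$$\ell_1=\xi_0+3\xi_1,\quad\ell_2=\xi_0-3\xi_1,\quad\ell_3=-\xi_0+3\xi_2,\quad\ell_4=-\xi_0-3\xi_2,$$
and signs $(s_1,s_2,s_3,s_4)=(1,1,-1,-1)$. Let $\xi(t,r)$ be the unique point with
$$(\ell_1,\ell_2,\ell_3,\ell_4)=(t,\ H,\ H+r,\ -2H-t-r).$$
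Take the following labeled points:

- *bump points* $\xi(t_j,\psi(t_j)-\eta)$, with label $+1$;
- *guards* $\xi(\pm T,(\pm T)_++\eta)$, with label $-1$;
- *far points* $D(-1,\pm1,0)$, with label $+1$.

Add their mirror images under $(\xi_0,\xi_1,\xi_2,y)\mapsto(-\xi_0,\xi_2,\xi_1,-y)$. This map exchanges $\ell_1$ with $\ell_3$ and $\ell_2$ with $\ell_4$. Call all these points *ordinary*, and embed them as
$$x(\xi)=(\varepsilon\xi_0,\ \xi_1/A,\ \xi_2/A,\ 0).$$
Finally, add two *anchors* $(\pm\varepsilon/K,0,0,N)$ with labels $\pm1$. The central points are the bump point with $t_j=0$ and its mirror image.

**Weights.** Let $\pi_1$ give mass $1/3$ to each guard and spread mass $1/3$ over the bump points in proportion to $q(t_j)$. Let $\pi_3$ be its mirror image. The task is $(1-\delta')(\pi_1+\pi_3)/2$, plus mass $\delta'$ spread evenly over the four far points and the two anchors.

For a unit vector $a$, a matrix $w$ with two columns and a vector $c$, we write
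$$\phi_c(\xi)=a\cdot\big(a\xi_0+w(\xi_1,\xi_2)^\top+c\big)_+.$$

### B.2 Proof of Proposition B.1(a)

We replace two neurons by many perturbed copies, in the spirit of neuron splitting (Liu et al., 2019).

**First layer.** Draw $u_1,\dots,u_m$ independently from $\mathcal N(0,M)$. Put $\zeta=D^{-1/2}$, and let $\ell_k'$ be $\ell_k$ with $3$ replaced by $3+\zeta$.

Use four groups of neurons. Groups $k=1,3$ have $m$ neurons each, with $a_i=s_k/(2\sqrt m)$. In both groups, the $j$-th neuron has $c_i(z)=|a_i|\,u_j\cdot\tilde z$. Groups $k=2,4$ have one neuron each, with $a_i=s_k/2$ and $c_i=0$. In group $k$, choose the row $w_i$ so that $a_i\xi_0+w_i\cdot(\xi_1,\xi_2)=|a_i|\ell'_k(\xi)$.

Let $|a|$ be the vector of absolute values, and set
$$W=K\,[\,a/\varepsilon,\ \ Aw,\ \ |a|/\sqrt N\,],\qquad U\tilde z=Kc(z).$$
Then $\|a\|=1$, $\|w\|=3+\zeta$ and $a\cdot|a|=a\cdot c(z)=0$.

Fix $z\in Z$ and put $s^2=\tilde z^\top M\tilde z\in[1,\Lambda]$. Taking expectations over the $u_j$,
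$$4\,\mathbb E\phi_{c(z)}=\psi_s(\ell_1')+(\ell'_2)_+-\psi_s(\ell'_3)-(\ell'_4)_+.$$
At a bump point or guard $\xi(t,r)$, this equals $\psi_s(t)-r+O(1/H+H\zeta)$ by (2). The main term is at least $\eta$ at bump points, and at most $\Lambda/(4T)-\eta=-3\eta/4$ at guards. At positive far points the expression is at least $D\zeta-\Lambda/(4D)$. By mirror symmetry, $4y\,\mathbb E\phi_{c(z)}\ge\eta/2$ at every ordinary point.

The quantity $4\phi_{c(z)}(\xi)$ is a $2\sqrt{\Lambda/m}$-Lipschitz function of the standard normals $u_j\cdot\tilde z/s$. Let $m$ be a sufficiently large multiple of $\log(2|Z|)$. With probability at least $3/4$, for all $z\in Z$ and all ordinary points,
$$4y\phi_{c(z)}\ge\eta/4,\qquad\|c(z)\|^2\le\Lambda,\qquad\frac1m\sum_j\|u_j\|^2\le\operatorname{tr}M+\delta/2.$$
The first two bounds follow from Gaussian concentration and a union bound. The third follows from Chebyshev's inequality, since $\operatorname{Var}\|u_j\|^2\le2$. Fix such a draw.

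**Upper layers.** If $L=2$, take $W_2=a^\top$. Otherwise put $e=(1,-1)^\top/\sqrt2$, $\bar e=(1,1)^\top/\sqrt2$ and $\omega_N=N^{-1/(2L)}$, and take
$$W_2=ea^\top+\omega_N\bar e|a|^\top,\qquad W_l=ee^\top+\omega_N\bar e\bar e^\top\ \ (2<l<L),\qquad W_L=e^\top.$$

Let $N\to\infty$. The following limits are uniform in $d$, $m$ and $z\in Z$, because $\|c(z)\|^2\le\Lambda$. Since $e\cdot(te)_+=t/2$, the output at an ordinary point tends to $2^{2-L}K\phi_{c(z)}$. This limit has margin at least $2$.

At an anchor, the first preactivation is $v=\pm a+K\sqrt N|a|+Kc(z)$. The inequality preceding (2) gives
$$|a|\cdot(-v)_+\le\frac{K^2\Lambda}{4(K\sqrt N-1)}.$$
Hence $a\cdot v_+=\pm1+o(1)$ and $|a|\cdot v_+=(1+o(1))K\sqrt N$. As $\omega_N^{L-2}\sqrt N\to\infty$, all later hidden neurons are active, and the output is $\pm1+o(1)$.

After multiplying the output by a fixed factor $1+o(1)$, the network fits $S\times Z$. Its upper layers have norm $1+o(1)$, so
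$$X=2A^2(6\zeta+\zeta^2)+\frac1m\sum_j\|u_j\|^2+o(1)\le\operatorname{tr}M+\delta.$$
Unused neurons are set to zero. If $M=\operatorname{diag}(1,0,\dots,0)$, then $V=0$. ∎

### B.3 Proof of Proposition B.1(b)

**Step 1: the anchors make the network nearly shallow.** Write the first column of $W$ as $\alpha a$, with $\alpha\ge0$ and $\|a\|=1$. Write the next two columns as $KAw$, and put $c(z)=U\tilde z/K$.

On the background $z^\circ$, the anchors' preactivations differ by $(2\varepsilon\alpha/K)a$, and their outputs differ by at least $2$. Therefore $\alpha\ge K/\varepsilon$. Since $X\le2$ means $R^2\le K^2(\varepsilon^{-2}+9A^2+1)$, we get
$$1\le\varepsilon\alpha/K\le1+5A^2\varepsilon^2,\qquad A^2\|w\|^2+\|U\|^2/K^2\le9A^2+1.\tag{3}$$
In particular, $\|c(z^\circ)\|\le C_1:=4A\sqrt\Lambda$.

Apply Lemma A.1 with $\omega=5A^2\varepsilon^2$. For ordinary points and $\|c(z)\|\le C_1$, it gives
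$$f_\theta(x(\xi),z)/K=\chi\big(\phi_{c(z)}(\xi)\big)+o(1),$$
uniformly as $\varepsilon\to0$. Also $|\phi_{c(z)}(\xi)|\le C_2$, where $C_2$ depends only on parameters chosen before $\varepsilon$.

On $z^\circ$, we thus have $y\chi(\phi_{c(z^\circ)})\ge1/(2K)$ at all ordinary points. It follows that $y\phi_{c(z^\circ)}>0$ there. Since both labels occur, it also follows that $\chi_\pm\ge1/(2KC_2)$. So, for small $\varepsilon$, every ordinary point and every $z$ with $\|c(z)\|\le C_1$ satisfy
$$yf_\theta(x(\xi),z)\ge0\quad\Longrightarrow\quad4y\phi_{c(z)}(\xi)\ge-\eta/2.\tag{4}$$

**Step 2: the far points force four clusters.** The function $\phi_0$ is positively homogeneous, and $|\phi_c-\phi_0|\le\|c\|$. Hence
$$y\phi_0(\xi)\ge-C_1/D\qquad\text{at }(-1,\pm1,0)\text{ and }(1,0,\pm1),\tag{5}$$
where these points carry the labels of the corresponding far points.

Let $\Gamma_i$ be the contribution of neuron $i$ to the sum of the four left sides of (5). If $a_i\ge0$, then
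$$\Gamma_i=a_i(|w_{i1}|-a_i)_+-a_i\big[(a_i+w_{i2})_++(a_i-w_{i2})_+\big]\le a_i(|w_{i1}|-a_i)_+-2a_i^2.$$
Checking the cases $|w_{i1}|\ge a_i$ and $|w_{i1}|<a_i$ separately gives
$$\|w_i\|^2-9a_i^2-6\Gamma_i\ \ge\ \tfrac13\big[(|w_{i1}|-3|a_i|)^2+w_{i2}^2\big].$$
If $a_i<0$, this last inequality holds with $w_{i1}$ and $w_{i2}$ exchanged.

Assign a neuron with $a_i\ge0$ to cluster $1$ if $w_{i1}\ge0$, and otherwise to cluster $2$. Assign a neuron with $a_i<0$ to cluster $3$ if $w_{i2}\ge0$, and otherwise to cluster $4$. In cluster $k$, define $w_i^*$ by $a_i\xi_0+w_i^*\cdot(\xi_1,\xi_2)=|a_i|\ell_k(\xi)$. Take $D$ so large that $24C_1/D\le\delta/(2A^2)$. Summing over neurons and using (5),
$$\|w\|^2-9+\frac{\delta}{2A^2}\ \ge\ \frac13\|w-w^*\|^2.\tag{6}$$
Therefore $\|W\|^2\ge R_0^2-K^2\delta/2$, which proves claim 1. Moreover, (3) and (6) give $\|w-w^*\|\le2/A$.

Let $\mu_k$ be the sum of $a_i^2$ over cluster $k$. Replacing $w$ by $w^*$ in (5) shows that each of
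$$2\mu_1-\mu_3-\mu_4,\quad2\mu_2-\mu_3-\mu_4,\quad2\mu_3-\mu_1-\mu_2,\quad2\mu_4-\mu_1-\mu_2$$
is at least $-O(1/A)$. They sum to zero, so each is $O(1/A)$ in absolute value. Together with $\sum_k\mu_k=1$, this yields $\mu_k=1/4+O(1/A)$.

**Step 3: the bump points force a spread of biases.** Fix $z$, and put $c=c(z)$ and $\mathcal E=\tilde z^\top M_\theta\tilde z=2\|c\|^2$. We may assume $\mathcal E\le1$, since otherwise there is nothing to prove.

Let $B_k$ take the value $c_i/|a_i|$ with probability $a_i^2/\mu_k$, where $i$ ranges over the neurons of cluster $k$ with $a_i\ne0$. Then $\sum_k\mu_k\mathbb EB_k^2\le\mathcal E/2$, so
$$\sum_k\mathbb EB_k^2\le2(1+\delta')\mathcal E\le3\mathcal E.\tag{7}$$

Put $\nu=\mathbb EB_2-\mathbb EB_3$. At a bump point or guard, Step 2 and (2) give
$$4\phi_c(\xi(t,r))=\sum_ks_k\,\mathbb E(\ell_k+B_k)_++O(H/A)=\mathbb E(t+B_1)_+-r+\nu+O(1/H+H/A).$$
The last error is at most $\eta/2$ by the choice of $H$ and $A$. By (4), correct classification of this point implies
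$$y\big(\mathbb E(t+B_1)_+-r+\nu\big)\ge-\eta.\tag{8}$$

If a guard is misclassified, the error under $\pi_1$ is at least $1/3$. Suppose both guards are correct. Then (8) gives $\nu\le2\eta$ and $\mathbb EB_1+\nu\le2\eta$. Hence $(t+\mathbb EB_1)_++\nu\le t_++2\eta$ for all $t$. Define
$$\Delta(t)=\mathbb E(t+B_1)_+-(t+\mathbb EB_1)_+.$$
By (8), every correctly classified bump point has $q(t_j)\le\Delta(t_j)+4\eta$.

The function $\Delta$ is nonnegative and unimodal. Its maximum is $\mathbb E(B_1-\mathbb EB_1)_+\le1$, and its integral is $\operatorname{Var}(B_1)/2$ by Fubini's theorem. Thus $2h\sum_j\Delta(t_j)\le\mathbb EB_1^2+2h$. The correct bump points therefore carry at most a fraction
$$\frac{\mathbb EB_1^2+3\delta'}{1-\delta'}\le\mathbb EB_1^2+7\delta'$$
of the bump mass.

In either case, the error under $\pi_1$ is at least $(1-\mathbb EB_1^2-7\delta')/3$. The same bound holds for $\pi_3$ with $B_3$. Averaging and using (7) gives $\operatorname{err}(\theta;z)\ge(1-\mathcal E-9\delta')/3$, which proves claim 2.

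Finally, if the positive central point is correct, (8) gives
$$\mathbb E(B_1)_++\nu\ge\psi(0)-2\eta>0.34.$$
By Cauchy–Schwarz and (7), the left side is at most $3\sqrt{\mathcal E}$. This is impossible when $\mathcal E\le1/100$. The mirror argument completes claim 3. ∎

## C Exact Criterion and Phase Transition

### C.1 Proof of Theorem 3.1

**Part (a).** Let $\theta$ be a max-margin network. For each $z\in Z$, replacing $(b,V)$ by $(b+Vz,0)$ gives a clean network that fits the training set. If $\rho$ is centered with covariance $\Sigma\preceq I$, then
$$\mathbb E_\rho\|b+Vz\|^2=\|b\|^2+\operatorname{tr}(V\Sigma V^\top)\le\|U\|^2.$$
So one of these clean networks is optimal. If $\Sigma\prec I$ and $V\ne0$, the inequality is strict, which contradicts the optimality of $\theta$.

**Part (b).** Write $\kappa=\kappa(Z)$. By (1), there is $M\succeq0$ with $\operatorname{tr}M=1/\kappa$ and $\tilde z^\top M\tilde z\ge1$ on $Z$. Apply Proposition B.1 with accuracy $\delta_0=\min\{1/4,\delta/(2\kappa)\}$ and
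$$\Lambda=\max\Big\{\kappa,\ \max_{z\in Z}\tilde z^\top M\tilde z\Big\}.$$
Part (a) of the proposition gives a clean fitting network. It also shows that max-margin networks have $X\le1/\kappa+\delta_0$.

Consider any fitting network with $X\le1/\kappa+2\delta_0$. For the optimal $\rho$ in Definition 2.1, $\mathbb E_\rho\|U\tilde z\|^2\le\kappa\|U\|^2$. So some $z^\circ\in Z$ meets the hypothesis of Proposition B.1(b). Claim 1 gives $\operatorname{tr}M_\theta\le1/\kappa+3\delta_0$, and claim 2 gives
$$\operatorname{err}(\theta;Q)\ge\tfrac13\big(1-\delta_0-\lambda(Q)\operatorname{tr}M_\theta\big).$$
This proves the bound when $\lambda(Q)\le\kappa$. Otherwise the bound is trivial. ∎

### C.2 Proof of Theorem 3.2

We use the standard bounds
$$\Pr[\chi_d^2\le ud]\le e^{-d\mathcal I(u)}\ \ (u<1),\qquad\Pr[\chi^2_d\ge ud]\le e^{-d\mathcal I(u)}\ \ (u>1).\tag{9}$$
Their exponents are exact by Cramér's theorem.

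**Part (a).** Let $R_c\le\bar R$ be the least value of $R$ among clean networks that fit $S$. Take a small $\beta<1/4$. Let $\theta$ be any network that fits the sample and has $R(\theta)\le(1+\beta)R_c$. This includes all max-margin networks. By Lemma A.2, we may assume $P(G_\beta)\ge1-\beta$.

For $z\in G_\beta$, the clean network with core weights $W/(1-\beta)$ and bias $(b+Vz)/(1-\beta)$ fits $S$. Hence $\|W\|^2+\|b+Vz\|^2\ge(1-\beta)^2R_c^2$ on $G_\beta$. Taking expectations,
$$(1-\beta)^3R_c^2\le\|W\|^2+\|b\|^2+\sigma^2\|V\|^2\le(1+\beta)^2R_c^2-(1-\sigma^2)\|V\|^2.$$
Thus $\|V\|^2\le6\beta\bar R^2/(1-\sigma^2)$.

By Markov's inequality, some $z^\circ\in G_\beta$ has $\|Vz^\circ\|^2\le2\|V\|^2$. For small $\beta$, the Lipschitz property of $g$ now gives $yf_\theta(x,z)\ge1/2-\|Vz\|$ for all $(x,y)\in S$ and all $z$. The test error is therefore at most $4\tau^2\|V\|^2$, which is at most $\delta$ for small $\beta$.

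This argument used only that $P$ is centered with covariance $\preceq\sigma^2I$.

**Part (c), upper bound.** Choose $r<1$ with $\mathcal I(r/\sigma^2)<\alpha$. With probability tending to one, at least $Cd$ examples have $\|z\|^2\le rd$. Given their indices, they are independent draws from $\pi\times P'$, where $P'$ is rotation invariant with covariance $\preceq rI$. Every max-margin network fits these examples and has $R\le R_c$. Apply the argument of part (a) to them.

**Common step for the lower bounds.** Let $1<r<\sigma^2$, $\delta_0\le1/4$ and $0<\alpha<\mathcal I(r/\sigma^2)$. Choose $\Lambda\ge4\sigma^2$ with $\mathcal I(\Lambda/\sigma^2)>\alpha$. Take any task with the support given by Proposition B.1 for $(L,\delta_0,\Lambda)$.

If $n\le e^{\alpha d}$, then by (9) all sampled backgrounds satisfy $rd\le\|z\|^2\le\Lambda d$ with probability tending to one. Proposition B.1(a), with $M=\operatorname{diag}(0,I/(rd))$, shows that max-margin networks have $X\le1/r+\delta_0$.

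Let $\theta$ be any network that fits the sample and has $X\le1/r+2\delta_0$. Let $\theta'$ be $\theta$ with its first layer divided by $1-\beta$. The two networks make the same predictions. Choose $\beta\le\min\{\delta_0,\delta\}$ small enough, in terms of $R_0$ and $K$, that $X(\theta')\le1/r+3\delta_0$.

For $n\ge Cd$, Lemma A.2 gives $P(G_\beta(\theta))\ge1-\beta$ for all such $\theta$, with probability at least $1-\delta/2$. In particular, $\operatorname{err}(\theta;P)\le\delta$. Since $\mathbb E_P\|U\tilde z\|^2\le\sigma^2\|U\|^2$, Markov's inequality gives some $z^\circ\in G_\beta(\theta)$ with $\|U\tilde z^\circ\|^2\le\Lambda\|U\|^2$. So Proposition B.1(b) applies to $\theta'$, and
$$\operatorname{tr}M_{\theta'}\le1/r+4\delta_0.\tag{10}$$

**Part (c), lower bound.** Take $r>1$ close enough to $1$ that $\alpha<\mathcal I(r/\sigma^2)$, and set $\delta_0=(1-1/r)/10$. Use the weights of Proposition B.1. Claim 2 and (10) give $\operatorname{err}(\theta;0)\ge(1-1/r)/6$.

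**Part (b).** Set $\delta_0=(\sigma^2-1)/(700\sigma^2)$ and $1/r=\sigma^{-2}+\delta_0$. Mix the task of Proposition B.1, with weight $\delta$, and the uniform distribution on its central points, with weight $1-\delta$. The support is unchanged.

Every point of $S$ is classified correctly on each $z\in G_\beta(\theta)$. By claim 2, $\tilde z^\top M_{\theta'}\tilde z\ge1-\delta_0$ for these $z$. Let $\mu$ be the top left entry of $M_{\theta'}$. Taking expectations under $P$ and using (10),
$$1-2\delta_0\le\mu+\sigma^2(\operatorname{tr}M_{\theta'}-\mu)\le1+5\sigma^2\delta_0-(\sigma^2-1)\mu.$$
Hence $\mu\le1/100$. Since $\tilde z^\top M_{\theta'}\tilde z=\mu$ at $z=0$, claim 3 shows that both central points are misclassified there. ∎

## D Number of Backgrounds: Proof of Theorem 3.3

**Lemma D.1 (Exact centering).** *Let $v_1,\dots,v_k$ be independent copies of a rotation-invariant vector with $\|v\|\le\sqrt d$ and $\mathbb E\|v\|\ge\sqrt d/2$. Let $\beta\in(0,1]$ and $k\ge Cd/\beta^2$. With probability at least $1-Ce^{-d}$, some distribution on these points has mean zero and covariance $\preceq(1+\beta)I$.*

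*Proof.* The vector $v$ is subgaussian with an absolute constant, and $\mathbb Evv^\top\preceq I$. Also $\mathbb E(u\cdot v)_+\ge2c_0$ for all unit vectors $u$, where $c_0>0$ is absolute. Put $t=C'\sqrt{d/k}$ and $\bar v=\frac1k\sum_iv_i$.

Subgaussian concentration and a net argument (Vershynin, 2018, Chapters 2 and 4) give, with the stated probability,
$$\|\bar v\|\le t,\qquad\frac1k\sum_iv_iv_i^\top\preceq(1+t)I,\qquad\frac1k\sum_i(u\cdot v_i)_+\ge c_0\ \text{ for all unit }u.$$
A net of constant mesh suffices for the third bound, because the second makes its left side $2$-Lipschitz in $u$.

The left side of the third bound is the support function of $\{\frac1k\sum_ia_iv_i:a\in[0,1]^k\}$. This set therefore contains the ball of radius $c_0$. Choose $a$ with $\frac1k\sum_ia_iv_i=-c_0\bar v/t$. Weights proportional to $1+ta_i/c_0$ then give mean zero and covariance at most $(1+t/c_0)(1+t)I\preceq(1+\beta)I$. ∎

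**Upper bounds.** Keep the backgrounds with $\|z\|^2\le\sigma^2ud$, where $u\le1-1/d$. The density of $\|z\|/\sigma$ increases up to $\sqrt{d-1}$. So Lemma D.1 applies to the retained vectors $z/(\sigma\sqrt u)$. It makes $Z$ strictly protective if $\sigma^2u(1+\beta)<1$ and at least $Cd/\beta^2$ points are retained.

For $\sigma\le1$, take $u=1-d^{-1/2}$ and $\beta=1-\sigma^2u\ge\max\{1-\sigma^2,d^{-1/2}\}$. A constant fraction of the points is retained, by the central limit theorem.

For $\sigma>1$, take $u$ slightly below $\sigma^{-2}$ and $\beta=1-\sigma^2u$. Each point is retained with probability $e^{-(\mathcal I(u)+o(1))d}$, which gives the stated bound.

**Lower bounds for $\sigma\ne1$.** If $n\le d$, the points are almost surely linearly independent, so $0\notin\operatorname{conv}Z$. If $\sigma>1$ and $n\le e^{(\mathcal I(\sigma^{-2})-\epsilon)d}$, then (9) shows that all points have $\|z\|^2>d$ with probability tending to one. Take $M=\operatorname{diag}(0,I/d)$ in (1).

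**Lower bound for $\sigma=1$.** We perturb the identity, as in work on ellipsoid fitting (Potechin et al., 2023). Adding points cannot increase $\kappa$, so assume $n=\lfloor cd^2/\log d\rfloor$.

Let $u_i$ and $v_i$ be the first and second blocks of $\lfloor d/2\rfloor$ coordinates of $z_i$, and put $Y=\sum_iu_iv_i^\top$. With probability tending to one, the following hold for all $j$:
$$\|Y\|_{\rm op}\le C\sqrt{nd},\qquad\|z_j\|^2\ge d-C\sqrt{d\log d},\qquad u_j^\top Yv_j\ge d^2/18.$$

For the first bound, condition on the $u_i$ and apply the operator norm bound for Gaussian matrices twice. The second is a chi-square tail bound. For the third, condition on $u_j,v_j$ and write
$$u_j^\top Yv_j=\|u_j\|\|v_j\|\big(\|u_j\|\|v_j\|+\Xi_j\big).$$
Here $\Xi_j$ is a sum of $n-1$ independent products of two independent standard normals. Bernstein's inequality gives $\Xi_j\ge-C\sqrt{n\log n}\ge-d/6$ for all $j$ when $c$ is small. Also $\|u_j\|\|v_j\|\ge d/3$ for all $j$.

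Let $M'$ be the identity plus the symmetric matrix whose off-diagonal blocks are $Y/\|Y\|_{\rm op}$ and its transpose. Then $M'\succeq0$ and $\operatorname{tr}M'=d$. For small $c$,
$$z_j^\top M'z_j\ge d-C\sqrt{d\log d}+\frac{\sqrt{d\log d}}{9C\sqrt c}>d\qquad\text{for all }j.$$
Taking $M=\operatorname{diag}(0,M'/d)$ in (1) gives $\kappa(Z)>1$. ∎

## E Proofs for Section 4

### E.1 Proof of Corollary 4.1

In the construction of Section B.2, the output at a point of $S$ is a fixed Lipschitz function of $a\cdot v_+$ and $|a|\cdot v_+$, where $v$ is the first preactivation. Each of these two numbers is an average over $j$ of a fixed Lipschitz function of $u_j\cdot\tilde z$.

Suppose $\tilde z^\top M\tilde z\in[1,1+\iota']$ on $Z$, with $\iota'$ small in terms of $\iota$. Increase the constant in the width bound. By Gaussian concentration, we can then also require the output to be within $\iota/4$ of a number $F(x)$ that depends on neither $M$ nor $z$.

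Let the teacher be $1+\iota$ times the network constructed for $M=\operatorname{diag}(1,0,\dots,0)$. It is clean and has margin at least $1+\iota$. So every admissible student fits the sample.

Let $r$ and $\delta_0$ be as in the proof of Theorem 3.2(b). Choose $r'\in[r,\sigma^2)$ with $(1+\iota')r'>\sigma^2$. For small $c$, (9) puts every sampled $\|z\|^2$ in $[r'd,(1+\iota')r'd]$ with probability tending to one. Then $1+\iota$ times the network constructed for $M=\operatorname{diag}(0,I/(r'd))$ is within $\iota$ of the teacher on the sample. For small $\iota$, it has $X\le1/r+2\delta_0$.

Every optimal student therefore fits the sample and has $X\le1/r+2\delta_0$. The proof of Theorem 3.2(b) used only these two properties. ∎

### E.2 Proof of Proposition 4.2

Draw $u_1,\dots,u_m$ from $\mathcal N(0,I/d)$ and put
$$B(z)=\frac{6\sqrt{2\pi}}{\sigma m}\sum_j(u_j\cdot z)_+.$$
Its mean is $6\|z\|/(\sigma\sqrt d)$. Let $c$ be small and $m\ge C\log n$. By (9) and Gaussian concentration, with probability tending to one we can choose the $u_j$ so that $B\in[5,7]$ on the sampled backgrounds and $B$ has a depth-$L$ representation with $R\le15.5/\sigma$.

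The function $4x_+/K-B(z)$ then fits the sample. Running its two terms in parallel, each with balanced layers, gives
$$R\le\big((4/K)^{2/L}+(15.5/\sigma)^{2/L}\big)^{L/2}\le16/\sigma$$
for large $K$. Every network in the statement therefore has $\|b\|\le R\le1$.

Apply Lemma A.2 with $\beta=\min\{\delta,1/4\}$. This bounds the in-distribution error. Bias-free ReLU networks are scale equivariant (Mohan et al., 2020). Here the homogeneity and Lipschitz property of $g$ give an approximate version: for $z\in G_\beta$,
$$f_\theta(2K,2z)=g\big(2(WK+Vz+b)-b\big)\le2f_\theta(K,z)+\|b\|\le-\tfrac12.$$
Since $P(G_\beta)\ge1-\delta$, the claim follows. ∎
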